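\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}

\title{The Limits of Expansion Coding for Exponential,\\ Laplacian and Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expansion coding compresses an analog source by extracting finite-valued digits from every sample and passing each level of digits to a discrete encoder. Known schemes of this kind stay a constant away from the rate distortion function. We determine how much of this gap is unavoidable. In our model a digit is any function of its sample and the earlier messages, each encoder sees only its own digits and the earlier messages, and all messages count toward the rate. Fix a distortion at which the rate distortion function is positive and finite. For the exponential source with one-sided error, $T$ binary levels reduce the gap to $O(T^24^{-T})$. For the Laplacian source with absolute error and the Gaussian source with squared error, the least gap over all block lengths and all encoders lies between $c/T$ and $C(\log T)^2/T$ for large $T$. For these two sources the gap does not vanish at all if the levels are independent, or are coded through memoryless test channels. With $q$-ary digits it is then at least $c/q^2$ for any number of levels, and memoryless test channels attain this order.
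\end{abstract}

\section{Introduction}

Most signals that are compressed are real-valued, while the best understood codes work over small alphabets. A reduction from analog compression to a few binary compression problems, with no loss in rate, would let any good binary quantizer serve as an analog one. This paper asks when such a reduction exists.

For finite alphabets, polar codes attain the rate distortion function at low complexity \cite{KU,SP}. Multilevel versions do the same for the Gaussian source \cite{LSL}. They are not reductions to discrete sources, however, because the encoder at every level is fed real-valued likelihood ratios.

Si, Koyluoglu and Vishwanath \cite{SKV} proposed a reduction in the strict sense, called expansion coding. The binary digits of an exponential or Laplacian sample are independent, and each level of digits is compressed as a Bernoulli source. They proved a constant gap to the rate distortion function. At low distortion they computed gaps of $0.24$ and $0.43$ bit for two exponential schemes and $0.52$ bit for the Laplacian scheme, and they suggested extensions to $q$-ary digits and to Gaussian sources. The longer version \cite{SKAV} closes the gap for the dual channel problem at high signal-to-noise ratio, but its source coding gap is still a constant. These works leave open whether better digits, more levels or better component codes can remove it.

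We answer this question, and the answer differs between the two sources of \cite{SKV}.
\begin{itemize}
\item For the exponential source with one-sided error, a gap $\epsilon$ is reached with $(\frac12+o(1))\log_2(1/\epsilon)$ binary levels (Theorem~\ref{thm:exp}).
\item For the Laplacian and Gaussian sources, the least number of binary levels that reaches a gap $\epsilon$ is $\epsilon^{-1+o(1)}$, even with arbitrary block encoders (Theorem~\ref{thm:block}).
\item For the same two sources, independent levels or memoryless test channels, as in \cite{SKV}, never close the gap. The least gap of a $q$-ary memoryless scheme is of order $1/q^2$ (Theorem~\ref{thm:memoryless}).
\end{itemize}

Several ingredients come from earlier work. Our exponential scheme passes a borrow between levels, which is the source coding counterpart of the carry decoding in \cite{SKAV}. Treating the least significant digit first is standard in multilevel codes \cite{LSL}. The order $1/q^2$ is known for a single quantizer, see \cite{KT}; our point is that adaptive levels, however many, cannot improve it. The converses use the Hellinger distance between protocol transcripts, as in communication complexity \cite{BJKS}, and the tensorization argument for less noisy channels \cite{KM}. The construction with gap $(\log T)^2/T$ uses disjoint repair groups, an idea from distributed storage \cite{RPDV}. In related work, \cite{OEZ} shows that independent encodings of an exponential source are nearly optimal at small rates. Its encoders see the whole sample.

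Section II defines the codes. Section III treats one-sided error, Section IV treats absolute and squared error, and Section V discusses the results. The longer proofs are in the appendices. Logarithms are natural unless marked otherwise, and $H_2$ is the binary entropy function.

\section{Background}

\subsection{Source Coding Problem}

The source $X_1,\dots,X_n$ is i.i.d.\ and real-valued. Distortion is the expected per-sample average of $d(X_i,\hat X_i)$, and
\[
R(D)=\inf\{I(X;Y):\EE\, d(X,Y)\le D\}.
\]

A \emph{$q$-ary expansion code with $T$ levels} produces finite-valued messages $M=(M_1,\dots,M_T)$ by
\begin{equation}\label{eq:code}
B_{t,i}=\phi_{t,i}(X_i;M^{t-1})\in\{0,\dots,q-1\},\qquad
M_t=g_t(B_{t,1},\dots,B_{t,n};M^{t-1}).
\end{equation}
The measurable digit maps $\phi_{t,i}$ and the encoders $g_t$ are arbitrary. The reconstruction $\hat X^n$ is any function of $M$, and the rate is $H(M)/n$. This covers bit planes in any order and with any labeling, residual quantization, carries, and joint entropy coding of the levels. The essential restriction is that an encoder learns about other levels only through their messages.

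Let $R_{q,T}(D)$ be the least $R$ such that $(R,D')$, for some $D'\le D$, is a limit of rate distortion pairs of such codes. The block length is unrestricted.

\subsection{Memoryless Schemes and Decomposability}

The usual way to design a code is to assign a test channel to each level. A \emph{$q$-ary memoryless scheme} acts on one sample and produces finite-valued outputs $U=(U_1,\dots,U_T)$ with
\[
\Pr\{U_t=u_t\mid X=x,\,U^{t-1}=u^{t-1}\}=W_t\big(u_t\mid \phi_t(x;u^{t-1}),u^{t-1}\big),
\]
where each $\phi_t(\cdot;u^{t-1})$ takes at most $q$ values. Its rate is $I(X;U)$, and its reconstruction is any function of $U$. Define $R_q^*(D)$ as above from all such schemes, \emph{with any number of levels}. Time sharing is included, as a level whose digit is constant.

\begin{lemma}\label{lem:models}
(a) The rate and distortion of a $q$-ary memoryless scheme with $T$ levels and finite distortion are approached by $q$-ary expansion codes with $T$ levels.

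(b) Let $B^{(1)},\dots,B^{(L)}$ be independent $q$-ary functions of $X$. Suppose each level of an expansion code reads one plane $(B^{(l)}(X_i))_{i\le n}$, where $l$ may depend on earlier messages and planes may be read repeatedly. Then some $q$-ary memoryless scheme has the same rate and distortion.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:models}.
\end{proof}

A lower bound on $R_q^*$ therefore applies to every decomposition of the source into independent levels, whatever block codes are used on them.

\section{Exponential Source Coding}

\subsection{Problem Setup}

Let $X$ have density $\lambda e^{-\lambda x}$ on $x\ge0$. The one-sided error is $d(x,\hat x)=x-\hat x$ if $\hat x\le x$, and $\infty$ otherwise. For $0<D<1/\lambda$ we have $R(D)=-\log(\lambda D)$ \cite{Verdu}. Read in the forward direction, the optimal test channel of \cite{Verdu} subtracts from $X$ an independent exponential variable with parameter
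\[
\kappa=1/D-\lambda
\]
and clips the result at zero.

\subsection{Expansion Coding}

We expand this subtracted noise, and carry out the subtraction one digit at a time. Fix a step $\delta$, let $L=T-1$, and put $N=\min(\lfloor X/\delta\rfloor,2^L-1)$. Let $E_0,\dots,E_{L-1}$ be independent bits with
\[
\Pr\{E_l=1\}=\frac1{1+e^{\kappa\delta2^l}}.
\]
Multiplying these probabilities shows that $E=\sum_l2^lE_l$ has $\Pr\{E=k\}\propto e^{-\kappa\delta k}$ for $0\le k<2^L$. This is the decomposability property of \cite{Marsaglia}.

At level $l=0,\dots,L-1$, the digit $B_l$ is the binary digit of weight $2^l$ in
\[
\Big(N-\sum_{k<l}2^kU_k\Big)\bmod 2^L,
\]
and the test channel is the binary symmetric channel $U_l=B_l\oplus E_l$. A last level reports without noise whether $\sum_l2^lU_l>N$. If so, the decoder outputs $0$. Otherwise it outputs $\delta\sum_l2^lU_l$.

\begin{theorem}\label{thm:exp}
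For the exponential source with one-sided error and fixed $D\in(0,1/\lambda)$, we have $R_2^*(D)=R(D)$ and
\[
R_{2,T}(D)-R(D)=O(T^24^{-T})\qquad(T\to\infty).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

If the number of levels is not a concern, the source need not be decomposable.

\begin{theorem}\label{thm:onesided}
Under one-sided error, $R_2^*(D)=R(D)$ for every nonnegative source with finite mean and every $D>0$. Threshold digits and Z-channels suffice.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:onesided}.
\end{proof}

\subsection{Numerical Result}

Let $L\to\infty$ and then $\lambda D\to0$, keeping $u=\delta/D$ fixed. By \eqref{eq:exprate} and \eqref{eq:expdist} below, the gap at the distortion actually attained is at most
\[
1+\log(1-e^{-u})-\frac{u}{e^u-1}+\log\Big(\frac12+\frac1{e^u-1}\Big)
\]
in the limit. For $u=2,1,\frac12,\frac14$ this equals $0.174$, $0.055$, $0.015$ and $0.004$ bit. The smaller of the two gaps reported in \cite{SKV} is $0.24$ bit.

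\section{Laplacian and Gaussian Source Coding}

\subsection{Problem Setup}

Now let $d(x,\hat x)=|x-\hat x|^r$, with a Laplacian source if $r=1$ and a Gaussian source if $r=2$. Rescale so that $D=1$. Let $f(z)=\frac12e^{-|z|}$ if $r=1$, and let $f$ be the standard normal density if $r=2$. Put $\rho=-\log f$. When $R(D)>0$, the source density and the rate distortion function are \cite{Berger}
\[
p(x)=\theta f(\theta x),\qquad R(D)=h(X)-h(f)=-\log\theta,\qquad 0<\theta<1 .
\]
The optimal test channel is $X=Y+Z$, with $Z\sim f$ independent of $Y$. Low distortion corresponds to $\theta\to0$.

For a code with rate $R'$ and distortion $D'$, define the \emph{excess}
\begin{equation}\label{eq:eta}
\eta=\frac1n\,\EE\,\KL\Big(P_{X^n|M}\,\Big\|\,\prod_{i}f(\cdot-\hat X_i)\Big)
=R'+\frac1n\sum_i\EE\rho(X_i-\hat X_i)-h(X)
=R'-R(D)+\frac{D'-1}{r}.
\end{equation}
For a memoryless scheme, take $n=1$ and $M=U$. A lower bound on $\eta$ is a lower bound on the gap. Since $\eta$ is affine in $(R',D')$, such a bound also holds when dither or other shared randomness is allowed.

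\subsection{Expansion Coding with Memoryless Test Channels}

Let $P_x$ be the law of $U$ given $X=x$. Write $\TV$ for total variation distance and $\He^2(P,Q)=1-\sum_u\sqrt{P(u)Q(u)}$. For the optimal test channel, $\He^2(P_x,P_{x+\delta})$ is of order $\delta^2$, so distant inputs are distinguishable through an accumulation of many small changes. A $q$-ary digit must make its whole change in at most $q-1$ steps. The next lemma shows that this restriction survives any number of adaptive levels.

\begin{lemma}\label{lem:chain}
For any $q$-ary memoryless scheme and any inputs $x_0,\dots,x_m$,
\[
\TV(P_{x_0},P_{x_m})\le\sqrt{8(q-1)S}+8mS,\qquad\text{where } S=\sum_{j=1}^m\He^2(P_{x_{j-1}},P_{x_j}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

For a general channel, the triangle inequality gives only $\sqrt{2mS}$.

\begin{theorem}\label{thm:memoryless}
For the Laplacian source with absolute error and the Gaussian source with squared error, let $\theta=e^{-R(D)}\le\theta_0<1$. Then for every $q\ge2$,
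\[
\frac{10^{-9}(1-\theta)^6}{q^2}\le R_q^*(D)-R(D)\le\frac{C}{q^2},
\]
where $C$ depends only on $\theta_0$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:memlower} and \ref{app:memupper}.
\end{proof}

At low distortion the lower bound does not depend on the source.

\begin{corollary}\label{cor:general}
Let $X$ have a density, finite differential entropy and finite variance. Under absolute or squared error,
$\liminf_{D\to0}\,[R_q^*(D)-R(D)]\ge10^{-9}/q^2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:memlower}.
\end{proof}

\subsection{Expansion Coding with Arbitrary Encoders}

General codes of the form \eqref{eq:code} can beat the bound of Theorem~\ref{thm:memoryless}. A few parity checks on the digits let one encoder recover all digits of a small group of samples while reading a single bit from each of the others. The same checks can be reused for every group, so their cost is spread over the levels. The next theorem shows that this is the best possible use of many levels, up to logarithmic factors.

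\begin{theorem}\label{thm:block}
For the Laplacian source with absolute error and the Gaussian source with squared error, let $e^{-R(D)}\le\theta_0<1$. There is $c=c(q,\theta_0)>0$ such that for all $T\ge1$,
\[
R_{q,T}(D)-R(D)\ge\frac cT .
\]
For fixed $D$, binary levels achieve $R_{2,T}(D)-R(D)=O\big((\log T)^2/T\big)$ as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:blocklower} and \ref{app:blockupper}.
\end{proof}

For the converse we construct one auxiliary channel from the reconstruction. It is more informative than any single level of digits, up to an error proportional to $\eta$, yet it carries strictly less information than the message contains. Summing over the levels forces $T\eta$ to be bounded below.

\section{Discussion}

Whether memoryless expansion coding can be optimal at low distortion is decided by the distortion measure. Under one-sided error it is optimal for every nonnegative source with finite mean. Under absolute or squared error it is suboptimal for every source in Corollary~\ref{cor:general}, including the exponential source itself. For the Laplacian and Gaussian sources, a memoryless scheme with gap $\epsilon$ needs digits of $\frac12\log_2(1/\epsilon)-O(1)$ bits, and this many suffice up to an additive constant. In this sense the soft inputs of multilevel quantizers are necessary.

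The results have limits. The constants in the lower bounds are not optimized, so the theorems identify orders and not the numerical value of the best Laplacian gap. A factor $(\log T)^2$ separates the two bounds of Theorem~\ref{thm:block}. We count levels and digit sizes, and make no claim about the running time of the component encoders. We also do not settle whether the exponential gap can be closed with independent levels and no borrow.

\appendices

\section{Proof of Lemma~\ref{lem:models}}\label{app:models}

(a) The strong functional representation lemma \cite{LE} states that for any pair $(B,U)$ there is a variable $\Omega$, independent of $B$, such that $U$ is a function of $(B,\Omega)$ and, in bits, $H(U|\Omega)\le I(B;U)+\log_2(I(B;U)+1)+4$.

Run the scheme independently on $n$ samples. At each level, and for each value of the earlier outputs, apply the lemma with fresh randomness to the $n$ digits and the $n$ outputs. Let $M_t$ be those $n$ outputs. Since $\sum_tI(B_t;U_t|U^{t-1})=I(X;U)$, the entropy of $M$ given all the randomness is at most $nI(X;U)+O(T\log n)$. The expected distortion is exactly that of the scheme.

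Each value of the randomness gives a code of the form \eqref{eq:code}, so the averaged rate distortion pair lies in the convex hull of the pairs of such codes. Running several codes side by side on disjoint blocks gives another code with $T$ levels. Hence every point of the hull is approached.

(b) Let $i$ be uniform on $\{1,\dots,n\}$ and put $X=X_i$. Let $U_0$ consist of $i$ and all digits of $X_1,\dots,X_{i-1}$, and let $U_t=M_t$. Then $U_0$ is independent of $X$.

The event $\{M^{t-1}=m^{t-1}\}$ is an intersection of events that each concern a single plane. Given this event, $U_0$ and $X$, the planes are therefore independent, and the law of plane $l$ depends on $X$ only through $B^{(l)}(X)$. So $(U_0,\dots,U_T)$ is a memoryless scheme. With reconstruction $\hat X_i$ it has the distortion of the code. Writing $\mathbf B_i$ for all digits of $X_i$, its rate is $\frac1n\sum_iI(\mathbf B_i;M|\mathbf B^{i-1})=H(M)/n$.

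\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Suppose $N-\sum_{k<l}2^kU_k\equiv E\pmod{2^l}$, which is trivial for $l=0$. Modulo $2^{l+1}$, the left side then equals $\sum_{k<l}2^kE_k+2^lB_l$. Subtracting $2^lU_l$ gives the same congruence for $l+1$. Hence $\sum_l2^lU_l=(N-E)\bmod2^L$, and this exceeds $N$ exactly when $E>N$. The outputs are thus equivalent to $V=N-E$, and
\[
\hat X=\delta V^+=\delta\big(N-\min(N,E)\big)\le X .
\]

Put $a=e^{-\lambda\delta}$, $b=e^{-\kappa\delta}$ and $K=2^L$. The rate is $H(V)-H(E)$, where
$H(E)=\log\frac{1-b^K}{1-b}+\kappa\delta\,\EE E$.
Bound $H(V)$ by its cross entropy with the distribution $\frac{(1-a)(1-b)}{1-ab}\,a^{v^+}b^{v^-}$ on the integers. Using $V^-=E-\min(N,E)$, the rate and distortion satisfy
\begin{align}
R'&\le\log\frac{1-ab}{1-a}-\log(1-b^K)+\lambda\delta\,\EE N-\frac\delta D\,\EE\min(N,E),\label{eq:exprate}\\
D'&=\frac1\lambda-\delta\,\EE N+\delta\,\EE\min(N,E).\label{eq:expdist}
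\end{align}

Choose $K\delta=2T/\min(\lambda,\kappa)$. Then $\delta=O(T2^{-T})$ and $a^K,b^K\le e^{-2T}$, so
\begin{align*}
\delta\,\EE N&=\delta\sum_{k=1}^{K-1}a^k=\frac{\delta}{e^{\lambda\delta}-1}+O(e^{-2T}),\\
\delta\,\EE\min(N,E)&=\delta\sum_{k=1}^{K-1}a^k\,\frac{b^k-b^K}{1-b^K}=\frac{\delta}{e^{\delta/D}-1}+O(e^{-2T}).
\end{align*}
Substitute $u/(e^u-1)=1-u/2+O(u^2)$ and $\log(1-e^{-u})=\log u-u/2+O(u^2)$. The terms linear in $\delta$ cancel, leaving
\[
R'\le-\log(\lambda D)+O(T^24^{-T}),\qquad D'=D+O(T^24^{-T}).
\]
The constants are locally uniform in $D$. Designing the scheme for a distortion smaller by $O(T^24^{-T})$ and applying Lemma~\ref{lem:models}(a) completes the proof.

\section{Proof of Theorem~\ref{thm:onesided}}\label{app:onesided}

Take any pair $(X,Y)$ with $Y\le X$ and $\EE[X-Y]\le D$. Replacing $Y$ by $Y^+$, we may assume $Y\ge0$. Let $N=\min(\lfloor X/\delta\rfloor,K)$ and $J=\min(\lfloor Y/\delta\rfloor,K)$. Then $J\le N$ and $I(N;J)\le I(X;Y)$. Also $\delta\,\EE J\to\EE Y$ as $\delta\to0$ and $K\delta\to\infty$.

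Put $\pi_k=\Pr\{J=k\mid J\le k\le N\}$, with $\pi_k=0$ if the condition has probability zero. The scheme visits $k=K,K-1,\dots,1$. It reads the digit $\mathbf 1\{N\ge k\}$ and, if this digit is $1$, stops with probability $\pi_k$. Let $J'$ be the index at which it stops, or $0$ if it never does. The reconstruction is $\delta J'\le X$.

We have $\Pr\{J\le k\le N\}=\Pr\{N\ge k\}-\Pr\{J>k\}$, and likewise for $J'$. By downward induction on $k$, $J'$ has the law of $J$. The chain rule over the same order and concavity of $H_2$ give
\[
H(J|N)\le\sum_{k\ge1}\Pr\{J\le k\le N\}H_2(\pi_k)=H(J'|N).
\]
So the rate is $I(N;J')\le I(X;Y)$, and the distortion $\EE X-\delta\,\EE J$ tends to $\EE[X-Y]$. This proves $R_2^*(D)\le R(D)$. The reverse inequality follows from the definition of $R$ and its continuity on $D>0$.

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

View the output prefixes $v$ as nodes of a tree, and put $a_j(v)=\sqrt{P_{x_j}(v)}$. Let $\He_v(j,k)$ be the Hellinger distance between the laws of the next output at $v$ under the inputs $x_j$ and $x_k$. For any pruning of the tree with leaf set $\mathcal L$, telescoping gives
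\begin{equation}\label{eq:tele}
\He^2_{\mathcal L}(j,k):=1-\sum_{v\in\mathcal L}a_j(v)a_k(v)=\sum_{v\text{ internal}}a_j(v)a_k(v)\,\He_v^2(j,k).
\end{equation}
In particular, $\sum_j\He_{\mathcal L}^2(j-1,j)\le S$.

At a node $v$, the digits of $x_0,\dots,x_m$ form a walk on at most $q$ values. Erasing its loops leaves at most $q-1$ of its steps. The triangle and Cauchy--Schwarz inequalities give
\[
\He_v^2(0,m)\le(q-1)\sum_j\He_v^2(j-1,j).
\]

Call $v$ \emph{unbalanced} if $\min_ja_j(v)<\frac12\max_ja_j(v)$, and cut each branch at its first unbalanced node. At the internal nodes that remain, $a_0a_m\le4a_{j-1}a_j$ for every $j$. So \eqref{eq:tele} gives $\He^2_{\mathcal L}(0,m)\le4(q-1)S$. As $\TV\le\sqrt2\,\He$, the two laws on $\mathcal L$ are within $\sqrt{8(q-1)S}$ in total variation.

At an unbalanced leaf,
\[
\max_ja_j^2\le4\big(\max_ja_j-\min_ja_j\big)^2\le4m\sum_j(a_j-a_{j-1})^2 .
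\]
Summed over these leaves, the right side is at most $8mS$. Restoring the subtrees below them therefore adds at most $8mS$ to the total variation.

\section{Proof of the Lower Bound in Theorem~\ref{thm:memoryless} and of Corollary~\ref{cor:general}}\label{app:memlower}

Let $\Delta=m\delta\le1$ and suppose $\eta\le\delta^2/16$. Define the joint densities
\[
F(x,u)=p(x)P_x(u),\qquad F^*(x,u)=\Pr\{U=u\}f(x-\hat x(u)).
\]
Then $\KL(F\|F^*)=\eta$, so $\|\sqrt F-\sqrt{F^*}\|_2\le\sqrt\eta$ and $\|F-F^*\|_1\le\sqrt{2\eta}\le\delta/2$. Put
\[
\underline p(x)=\min_{0\le j\le m}p(x+j\delta),\qquad\tau=1-\int\underline p .
\]

\emph{Nearby inputs.} Both noise densities satisfy $\|(\sqrt f)'\|_2=\frac12$. A shift of $x$ by $\delta$ therefore moves $\sqrt F$ by at most $2\sqrt\eta+\delta/2\le\delta$ in $L^2$. On the other hand,
\[
\sum_u\big(\sqrt{F(x,u)}-\sqrt{F(y,u)}\big)^2\ge2\sqrt{p(x)p(y)}\,\He^2(P_x,P_y).
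\]
Let $S(x)$ be the sum in Lemma~\ref{lem:chain} for the inputs $x_j=x+j\delta$. It follows that $\int\underline p\,S\le m\delta^2/2$. That lemma and Jensen's inequality give
\begin{equation}\label{eq:near}
\int\underline p(x)\,\TV(P_x,P_{x+\Delta})\,dx\le2\Delta\sqrt{q/m}+4\Delta^2 .
\end{equation}

\emph{Distant inputs.} Let $Z\sim f$. A shift by $\Delta$ moves $F^*$ by $2\Pr\{|Z|\le\Delta/2\}$ in $L^1$, so it moves $F$ by at least this amount minus $\delta$. Also,
\[
\sum_u|F(x,u)-F(x+\Delta,u)|\le p(x)+p(x+\Delta)-2\underline p(x)+2\underline p(x)\,\TV(P_x,P_{x+\Delta}).
\]
Integrating and using \eqref{eq:near},
\begin{equation}\label{eq:contra}
\Pr\{|Z|\le\Delta/2\}-\tau\le\Delta\Big(\frac1{2m}+2\sqrt{q/m}+4\Delta\Big).
\end{equation}

For the two sources of the theorem, $p$ is symmetric and unimodal, so $\tau=\Pr\{|Z|\le\theta\Delta/2\}$. Put $\nu=1-\theta$. Since $f\ge0.3$ on $[-\frac12,\frac12]$, the left side of \eqref{eq:contra} is at least $0.3\nu\Delta$. With $\Delta=\nu/40$ and $m=\lceil144q/\nu^2\rceil$, the right side is below $0.27\nu\Delta$. This contradiction shows that $\eta>\delta^2/16$. As $\delta\ge\nu^3/(5800q)$, we get $\eta\ge10^{-9}\nu^6/q^2$.

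For the corollary, take $\Delta=1/40$ and $m=144q$, and rescale the source so that $D=1$. Translation is continuous in $L^1$, so $\tau\to0$ as the original distortion tends to zero. Thus \eqref{eq:contra} fails for all small distortions, and $\eta\ge10^{-9}/q^2$. Here \eqref{eq:eta} holds with the Shannon lower bound $h(X)-h(f)$ in place of $R(D)$. The difference between the two tends to zero when $h(X)$ and $H(\lfloor X\rfloor)$ are finite \cite{Koch}, and finite variance implies the latter.

\section{Proof of the Upper Bound in Theorem~\ref{thm:memoryless}}\label{app:memupper}

Implied constants depend only on $\theta_0$. Let $X=Y+Z$ be the optimal test channel. In the Gaussian case, $Y$ given $X=x$ is normal with variance $1-\theta^2$. In the Laplacian case, $Y=0$ with probability $\theta^2$, and otherwise $Y$ has density $p$. Given $X=x$ and $Y\ne0$, its density is then proportional to $e^{-\theta|y|-|x-y|}$. In both cases the conditional density $g_x$ satisfies $\int|g_x'|=O(1)$.

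Put $\delta=q^{-2}$ and $J=\lfloor Y/\delta\rfloor$. The \emph{ideal} process generates the flag $\mathbf 1\{Y=0\}$ and, if $Y\neq0$, the residues $J\bmod2^{l+1}$ for $l=0,1,\dots$, one bit at a time. Let $u_l\le\frac12$ be the probability of the less likely value of bit $l$, given $X$ and the earlier bits. Put $a_l=2^l\delta$.

Given $x$ and $Y\ne0$, each residue class modulo $2^{l+1}$ has probability $\delta\big(\frac1{2a_l}+O(1)\big)$, because $\big|\sum_kg_x(y+2a_lk)-\frac1{2a_l}\big|\le\int|g_x'|$. Hence $u_l^{1/4}$ lies in a fixed subinterval of $[0,1]$ of length $w_l=O(\min(1,a_l))$. Moreover, guessing the point of the known residue class nearest to $X$ gives bit $l$ correctly when $|X-\delta J|<a_l/2$. So $\EE u_l=O(e^{-a_l/2})$ under the ideal law.

The \emph{actual} process rounds $u_l^{1/4}$ down to one of $k=\lfloor q/2\rfloor$ equally spaced values $\tilde u_l^{1/4}$, and uses $\tilde u_l$ in place of $u_l$. Its digit consists of the rounded value and the more likely bit, so it takes at most $q$ values. The flag is treated in the same way, with interval length $1$.

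Since $0\le u_l-\tilde u_l\le4u_l^{3/4}w_l/k$, the divergence of the actual step from the ideal step is at most
\[
\frac{(u_l-\tilde u_l)^2}{u_l(1-u_l)}\le\frac{32\,w_l^2\sqrt{u_l}}{k^2}.
\]
Each step multiplies the likelihood ratio of actual to ideal by at most $\min(2,1+8w_l)$. Before step $l$ this ratio is therefore $O(\max(1,a_l))$. By the chain rule, the total divergence is
\[
\mathcal K=O(q^{-2})\Big(1+\sum_{a_l\le1}a_l^2+\sum_{a_l>1}a_le^{-a_l/4}\Big)=O(q^{-2}).
\]
In particular the actual law is absolutely continuous with respect to the ideal one, so its bits almost surely describe an integer $\tilde J$. Let $\hat X=\delta\tilde J$, with $\hat X=0$ when the flag is set. The Donsker--Varadhan inequality gives
$\frac18\EE|X-\hat X|^r\le\mathcal K+\log\EE e^{(|Z|+\delta)^r/8}=O(1)$.

Under the ideal law, the probability of an outcome given $x$, divided by its unconditional probability, is at most
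\[
\max_{|y-\hat x|\le\delta}\frac{f(x-y)}{p(x)}\le\frac{f(x-\hat x)}{p(x)}\,e^{\delta(1+|x-\hat x|)}.
\]
Bound the actual mutual information using the ideal output law as reference. Then \eqref{eq:eta} gives
\[
\eta\le\mathcal K+\delta(1+\EE|X-\hat X|)=O(q^{-2}).
\]
To obtain finitely many levels, stop after $L$ bits and use the representative of $\tilde J\bmod2^L$ of least absolute value. This does not increase the rate, and the distortion converges as $L\to\infty$ by dominated convergence.

It remains to meet the distortion constraint. A scheme designed for distortion $D_1$ attains a pair $(R',xD_1)$ with
\[
R(D_1)-\frac{\log x}r\le R'\le R(D_1)-\frac{x-1}r+O(q^{-2}),
\]
where the first inequality is the Shannon lower bound. Hence $x=1+O(1/q)$. For large $q$, take $D_1=(1\pm C'/q)D$ with a large constant $C'$. The two distortions lie on opposite sides of $D$, and both pairs are within $O(q^{-2})$ of the tangent to $R$ at $D$. Time sharing between them proves the bound. For the remaining bounded values of $q$, take $D_1=D/C'$.

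\section{Proof of the Lower Bound in Theorem~\ref{thm:block}}\label{app:blocklower}

\subsection{A channel that dominates every digit}

Give functions on $\{0,\dots,q\}$ the inner product $\langle a,b\rangle=\frac1{q+1}\sum_ja_jb_j$. Let $e_1,\dots,e_q$ be an orthonormal basis of the functions with mean zero, with $e_1$ proportional to $j-q/2$. For such a function $\xi$, write $\xi^\perp=\xi-\langle\xi,e_1\rangle e_1$.

For a $q$-valued map $\phi$ on $\{0,\dots,q\}$, let $\Pi_\phi$ be the orthogonal projection onto functions of $\phi$. Every such $\phi$ merges two points, so there is $\gamma=\gamma(q)\in(0,1)$ with $\|\Pi_\phi e_1\|\le1-\gamma$ for all $\phi$. By the triangle inequality and convexity of the square,
\begin{equation}\label{eq:form}
\|\Pi_\phi\xi\|^2\le \mathcal N(\xi):=\sum_k\nu_k\langle\xi,e_k\rangle^2,\qquad\nu_1=1-\gamma,\quad\nu_k=1/\gamma\ \ (k\ge2).
\end{equation}

Put $\epsilon=\gamma/(32q)$ and $K=1+2(q+1)/\epsilon$. Call $\xi$ \emph{small} if it has mean zero and $\max_j|\xi_j|\le\epsilon$. Let $w_\xi$ be the distribution $(1+\xi)/(q+1)$.

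Define a channel from small $\xi$ to an output $V$ as follows. The output consists of a uniform index $k\in\{1,\dots,q\}$ and a random sign with mean
\[
\mu_k=\sqrt{q(1+\gamma/2)\nu_k}\,\langle\xi,e_k\rangle .
\]
Here $\mu_k^2\le\gamma/4$. A sign with mean $\mu$ has divergence at most $\frac12\mu^2(1+\mu^2)$ from a uniform sign. Hence
\begin{equation}\label{eq:probe}
\KL(P_{V|\xi}\|\mathrm{unif})\le\tfrac12\big(1+\tfrac\gamma4\big)\big(1+\tfrac\gamma2\big)\mathcal N(\xi)\le\big(\tfrac12-\tfrac\gamma8\big)\|\xi\|^2+\|\xi^\perp\|^2/\gamma .
\end{equation}

We will use the following consequence of Pinsker's inequality twice. If $\max|a|\le2\sqrt{q+1}\,s$, then for any distributions $P$ and $Q$,
\begin{equation}\label{eq:cross}
|\EE_Pa-\EE_Qa|\le2s\sqrt{2(q+1)\KL(P\|Q)}\le\epsilon s^2+(K-1)\KL(P\|Q).
\end{equation}

\begin{lemma}\label{lem:dominate}
Fix $\phi$. Let $(U,\xi,B)$ have any joint law in which $U$ is finite-valued, $\xi$ is small and $B$ lies in the range of $\phi$. Generate $V$ from $\xi$ with independent randomness. Then
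\[
I(U;B)\le I(U;V)+K\,\EE\,\KL(P_{B|U,\xi}\,\|\,\phi w_\xi),
\]
where $\phi w$ is the image of $w$ under $\phi$.
\end{lemma}
\begin{proof}
Put $\xi_u=\EE[\xi|U=u]$, $\bar\xi=\EE\xi$ and $s_u=\|\Pi_\phi(\xi_u-\bar\xi)\|$. Let $P_u=P_{B|U=u}$, $Q_u=\phi w_{\xi_u}$ and $\bar Q=\phi w_{\bar\xi}$.

With respect to $\phi w_0$, the laws $Q_u$ and $\bar Q$ have densities $1+\Pi_\phi\xi_u$ and $1+\Pi_\phi\bar\xi$, both at least $1-\epsilon$. Therefore $\KL(Q_u\|\bar Q)\le s_u^2/(2-2\epsilon)$ and $|\log(Q_u/\bar Q)|\le2\sqrt{q+1}\,s_u$. By \eqref{eq:cross},
\[
\KL(P_u\|\bar Q)=\KL(P_u\|Q_u)+\EE_{P_u}\log\frac{Q_u}{\bar Q}\le K\,\KL(P_u\|Q_u)+\tfrac12\big(1+\tfrac\gamma2\big)s_u^2 .
\]
Average over $u$. The left side averages to at least $I(U;B)$. By joint convexity, $\EE\,\KL(P_U\|Q_U)$ is at most the expected divergence in the statement. Finally, Pinsker's inequality for each index $k$ and then \eqref{eq:form} give
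\[
I(U;V)\ge\tfrac12\big(1+\tfrac\gamma2\big)\EE\,\mathcal N(\xi_U-\bar\xi)\ge\tfrac12\big(1+\tfrac\gamma2\big)\EE s_U^2 .\qedhere
\]
\end{proof}

\subsection{Confining each sample to $q+1$ points}

Fix a code with excess $\eta$, and a spacing $\Delta>0$. Independently for each $i$, draw $J_i$ uniformly from $\{0,\dots,q\}$ and put $y_i=X_i-J_i\Delta$. Declare $i$ \emph{active} with probability $\min_{0\le j\le q}p(y_i+j\Delta)/p(X_i)$. Let $G$ list the active set, the values $y_i$ of active samples, and the values $X_i$ of inactive ones. Given $G$, the active $J_i$ are independent and uniform.

Apply the same construction to the reference law $\prod_if(\cdot-\hat X_i)$ in \eqref{eq:eta}. Under that law, given $(M,G)$, the active $J_i$ are independent with distributions
\begin{equation}\label{eq:xi}
w_{\xi_i}(j)\propto\frac{f(y_i+j\Delta-\hat X_i)}{p(y_i+j\Delta)} .
\end{equation}
This defines $\xi_i$ as a function of $(M,G)$. Call an active sample \emph{good} if $\xi_i$ is small, and \emph{bad} otherwise. Let $G'$ consist of $G$, the set of bad samples, and their $J_i$. The chain rule for divergence and data processing give
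\begin{equation}\label{eq:budget}
\EE\sum_{i\text{ active}}\KL(P_{J_i|M,G}\|w_{\xi_i})\le n\eta,\qquad
\EE\,\KL\Big(P_{J_{\rm good}|M,G'}\Big\|\prod_{i\text{ good}}w_{\xi_i}\Big)\le n\eta .
\end{equation}
Let $\beta$ be the expected fraction of bad samples, and put
\[
A=\frac1n\EE\sum_{i\text{ good}}\|\xi_i\|^2,\qquad A^\perp=\frac1n\EE\sum_{i\text{ good}}\|\xi_i^\perp\|^2,\qquad H_\beta=H_2(\beta)+\beta\log(q+1).
\]

\subsection{Two bounds on $H(M|G')$}

For the lower bound, nonnegativity of divergence gives
\[
H(M|G)\ge\EE\,\KL(P_{J_{\rm active}|M,G}\|\mathrm{unif})\ge\EE\sum_{i\text{ good}}\log(1+\xi_i(J_i)).
\]
For small $\xi$, the mean of $\log(1+\xi)$ under $w_\xi$ is at least $\frac12(1-\epsilon)\|\xi\|^2$. Apply \eqref{eq:cross} with $s=\|\xi_i\|$, and then the first bound in \eqref{eq:budget}. Since $H(G'|G)\le nH_\beta$, we obtain
\begin{equation}\label{eq:low}
\tfrac1nH(M|G')\ge\big(\tfrac12-2\epsilon\big)A-K\eta-H_\beta .
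\end{equation}

For the upper bound, generate $V_i$ from $\xi_i$ independently for each good $i$, and call the whole collection $\mathbf V$. The same $\mathbf V$ serves all levels. Fix $t$ and condition on $(G',M^{t-1})$. This fixes the good set, which we index by $1,\dots,k$. It also fixes the level-$t$ digits of all other samples. The level-$t$ digit of a good sample is $B_i=\phi_i(J_i)$ for a fixed $q$-valued map $\phi_i$, and $M_t$ is a function of $B^k$. Under this conditioning, replacing the $B_i$ by the $V_i$ one at a time gives
\[
H(M_t)-I(M_t;\mathbf V)=\sum_{i=1}^k\Big[I(M_t;B_i|B^{i-1},V_{i+1}^k)-I(M_t;V_i|B^{i-1},V_{i+1}^k)\Big].
\]

Apply Lemma~\ref{lem:dominate} to each term with $U=M_t$. By convexity, its expected divergence can only grow if we also condition on all of $M$. Given $(M,G')$, the vector $\xi_i$ is fixed and $\mathbf V$ is independent of $B^k$. So the $i$th term is at most
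$K\,\EE\,\KL(P_{B_i|B^{i-1},M,G'}\|\phi_iw_{\xi_i})$.
Sum over $i$ by the chain rule and average over $(G',M^{t-1})$. Data processing and the second bound in \eqref{eq:budget} yield
\[
H(M_t|M^{t-1},G')\le I(M_t;\mathbf V|M^{t-1},G')+Kn\eta .
\]
Now sum over $t$, and bound $I(M;\mathbf V|G')$ by \eqref{eq:probe}:
\[
\tfrac1nH(M|G')\le\big(\tfrac12-\tfrac\gamma8\big)A+A^\perp/\gamma+KT\eta .
\]
Together with \eqref{eq:low} and $2\epsilon\le\gamma/16$, this gives
\begin{equation}\label{eq:main}
K(T+1)\eta\ge\frac{\gamma}{16}A-\frac{A^\perp}\gamma-H_\beta .
\end{equation}

\subsection{Choosing the spacing}

Implied constants now depend only on $q$ and $\theta_0$, and $\Delta$ is small in terms of these. Suppose $\eta\le\Delta^6$. For a uniformly chosen index $i$, put $X=X_i$, $Z=X_i-\hat X_i$ and $\xi=\xi_i$. Then $\theta X$ has density $f$. By convexity and Pinsker's inequality, the law of $Z$ is within $\Delta^3$ of $f$ in total variation. Define the events
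\[
\mathcal F=\{|Z|\le\Delta^{-1/4},\ |\theta X|\le\Delta^{-1/4}\},\qquad
\mathcal E=\mathcal F\cap\{|Z|>q\Delta,\ |\theta X|>q\Delta\}.
\]
Then $\Pr(\mathcal F^c)=O(\Delta^3)$ and $\Pr(\mathcal F\setminus\mathcal E)=O(\Delta)$.

Up to a constant, the logarithm of \eqref{eq:xi} is $\ell(x)=\rho(\theta x)-\rho(x-\hat X_i)$, evaluated at points within $q\Delta$ of $X$. On $\mathcal F$, both terms of $\ell$ are $O(\Delta^{-1/4})$-Lipschitz on that range. So the sample is active with probability at least $\frac12$, and then $\max_j|\xi(j)|=O(\Delta^{3/4})\le\epsilon$. It follows that $\beta=O(\Delta^3)$ and $H_\beta=O(\Delta^{5/2})$.

On $\mathcal E$, the function $\ell$ is smooth on that range with $|\ell''|\le1$. Therefore
\[
\xi(j)=\Delta\,\ell'(X)\,(j-q/2)+O(\Delta^{3/2}),
\]
and $\|\xi^\perp\|^2=O(\Delta^3)$. Adding the contributions of $\mathcal E$, $\mathcal F\setminus\mathcal E$ and $\mathcal F^c$ gives $A^\perp=O(\Delta^{5/2})$.

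Next, $|\ell'(X)|\ge(1-\theta)/2$ with probability bounded away from zero. In the Laplacian case this holds on all of $\mathcal E$. In the Gaussian case $\ell'(X)=\theta^2X-Z$, so it holds when $|Z|>1$ and $|\theta X|\le\frac{1+\theta}{2\theta}$. That event has probability at least
\[
2\int_1^{(1+\theta_0)/(2\theta_0)}f(z)\,dz-\Delta^3 .
\]
Hence $A\ge c_1\Delta^2$ for some $c_1>0$.

Fix $\Delta=\Delta(q,\theta_0)$ so small that the right side of \eqref{eq:main} is at least $\gamma c_1\Delta^2/32$. Every code, of every block length, then satisfies
\[
\eta\ge\min\Big\{\Delta^6,\ \frac{\gamma c_1\Delta^2}{32K(T+1)}\Big\}\ge\frac cT .
\]

\section{Proof of the Upper Bound in Theorem~\ref{thm:block}}\label{app:blockupper}

Let $(X,Y)$ be the optimal pair. Round both variables to multiples of $1/T$ and clip them to $[-T,T]$, obtaining $(\bar X,\bar Y)$. The errors are $O(1/T)$ in $L^r$. The channel $P_{\bar Y|\bar X}$ is a one-level memoryless scheme with rate at most $R(D)$ and distortion $D+O(1/T)$. Its digit has $b=\lceil\log_2(2T^2+1)\rceil$ bits. Lower the design distortion by $O(1/T)$ and apply Lemma~\ref{lem:models}(a). This gives a one-level $2^b$-ary code $\mathcal C$ with distortion at most $D$ and rate $R(D)+O(1/T)$. We implement $\mathcal C$ with binary levels.

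Put $m=\lfloor(T-1)/b\rfloor$ and take $b(m-1)+1$ \emph{classes}. A \emph{type} $(t;A_1,\dots,A_b)$ consists of a class $t$ and an ordered partition of the other classes into $b$ sets of size $m-1$. For each type, take a number of samples equal to the block length of $\mathcal C$.

Fix $j\le b$ and a set $A$ of $m$ classes. Among the samples whose type has $\{t\}\cup A_j=A$, each class in $A$ occurs equally often, by symmetry. Split these samples into groups that contain one sample from each class in $A$, and call these groups \emph{$j$-lines}. Every sample lies on exactly one $j$-line for each $j$.

At level $j=1,\dots,b$, every sample shows its $j$th bit, and the encoder sends the parity of each $j$-line. These levels cost $b/m$ bits per sample in total.

Then comes one level for each class $t$. A sample outside class $t$ shows its $j$th bit, where $j$ is the unique index with $t\in A_j$ in its type. Consider a sample of class $t$ and any $j$. Every other sample on its $j$-line has $t\in A_j$, and so shows its $j$th bit. With the parity, this determines the $j$th bit of the sample itself. The encoder thus recovers all $b$ bits of every sample of class $t$, and it applies $\mathcal C$ to these samples.

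The number of levels is $bm+1\le T$, and the distortion is at most $D$. The rate is at most
\[
R(D)+O(1/T)+\frac{b\log2}{m}=R(D)+O\big((\log T)^2/T\big).
\]

\end{document}
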